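# The Exact Exponential Rate of the Worst-Case Sup-Norm Gain of Linear Hyperbolic PDEs with Filtered Boundary Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract:** Carvalho et al. (2026) bound the sup norm of a boundary-controlled hyperbolic system through an H₁ Lyapunov functional and a linear matrix inequality (LMI). This paper determines how far such a bound can be improved. We consider $n$ homogeneous transport equations with constant speeds in $[1,2]$ and a static reflection matrix of norm at most a fixed $\rho<1$. A scalar disturbance of unit amplitude enters the boundary through a first-order filter of bandwidth $m\ge1$. When $\rho<\mathrm e^{-1/2}$, all these systems satisfy the LMI, and the resulting bound exceeds $m$. We prove that, for $n\ge9$, the worst-case sup-norm gain is
$$\max_{k\ge0}\ \rho^k\min\Big\{m,\tbinom{n+k-1}{k}\Big\}^{1/2}$$
up to factors polynomial in $n$ and independent of $m$. The best bandwidth-independent bound therefore grows exponentially in $n$, with base exactly $(1-\rho^2)^{-1/2}$, although the $L_2$ norm of the state stays uniformly bounded. The best dimension-independent bound has exact order $\sqrt m$. The main step is a lower bound for the impulse response of a random orthogonal reflection matrix.

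**Keywords:** Hyperbolic PDEs, input-to-state stability, peak-to-peak gain, LMIs, lower bounds.

## 1. Introduction

Quadratic Lyapunov functionals with diagonal weights are the usual tool for certifying boundary controllers of hyperbolic systems (Bastin and Coron, 2016). They measure energy, whereas safety limits concern pointwise values. Carvalho et al. (2026) connect the two. They pass the disturbance through a filter, prove input-to-state stability (ISS) in H₁ by an LMI, and obtain a sup-norm bound from the Sobolev embedding.

Their bound grows at least linearly with the filter bandwidth. One might suspect that this is only a defect of the method. For linear systems, exponential stability in $L_2$ and in the sup norm are equivalent (Hale and Verduyn Lunel, 1993; Chitour et al., 2016), so each certified system has a finite sup-norm gain without any filter. Moreover, the peak gain of a single-input single-output system of finite order $N$ is at most $2N+1$ times its H∞ norm (Boyd and Doyle, 1987). We show that the corresponding factor for $n$ transport equations is exponential in $n$. For static boundary conditions, speeds in $[1,2]$ and a scalar disturbance, we find the worst case at every bandwidth, up to factors polynomial in $n$.

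The closest earlier results concern Bohr's problem of bounding the sum of the absolute values of the Taylor coefficients of a bounded analytic function.

- The counting argument in our upper bound is that of Boas and Khavinson (1997). Knese (2024, Lemma 2.1) refines it for functions with a contractive realization.
- The lower bounds of Boas and Khavinson use random polynomials, which need not be realizable by $n$ transport equations with contractive reflections.
- The layered construction of Maurizi and Queffélec (2010), used by Knese, has a contractive realization. It gives exponential growth with base at most $\exp(\rho^2/(2\mathrm e))$.
- Products of the Möbius functions of Bombieri (1962) give the base $(3-\sqrt{8(1-\rho^2)})/\rho$ for $\rho\ge1/3$, and no growth for smaller $\rho$.

The last two are the best realizable constructions known to us. They reach the upper bound $(1-\rho^2)^{-1/2}$ only at $\rho=1/\sqrt2$. We prove that real systems reach this base for every $\rho\in(0,1)$.

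Section 2 states the problem and relates it to the LMI. Section 3 gives the upper bounds, Section 4 constructs the reflection matrices, and Section 5 proves the main theorem. Section 6 contains examples and Section 7 concludes.

### Notation

The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $|y|_P^2=y^\top Py$. For $\nu\in\mathbb N^n$ we write $|\nu|=\sum_i\nu_i$. The number of $\nu$ with $|\nu|=k$ is
$$N_k=\binom{n+k-1}{k},\qquad\text{so that}\qquad \sum_{k\ge0}N_ks^k=(1-s)^{-n}\quad(|s|<1).$$
We put $Z=\operatorname{diag}\{\zeta_1,\dots,\zeta_n\}$. For a polynomial $p(\zeta)$, $\|p\|_1$ is the sum of the absolute values of its coefficients. Integrals over the unit circle $\mathbb T$ use normalized arc length.

## 2. Problem Formulation

Consider, for $t\ge0$ and $z\in[0,1]$, the system
$$\partial_t\xi=-\Lambda\,\partial_z\xi,\qquad \xi(t,0)=K\xi(t,1)+b\,v(t),\qquad \dot v=m(w-v),\tag{1}$$
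with zero initial state. Here $\xi(t,z)\in\mathbb R^n$, $m\ge1$, and $w$ belongs to
$$\mathcal W=\{w\in L^2(0,\infty):|w(t)|\le1\}.$$
This is the closed loop of Carvalho et al. (2026) with a static gain and exact measurements. In their notation, $K=H+B_uK_2$, $B_v=b$, $D_v=0$, $M=-m$ and $B_w=m$.

**Definition 1.** For $0<\rho<1$, let $\mathcal S_\rho(n)$ be the set of real triples $(\Lambda,K,b)$ with $\Lambda=\operatorname{diag}\{\lambda_i\}$, $1\le\lambda_i\le2$, $\|K\|\le\rho$ and $|b|=1$. The sup-norm gain and its worst-case values are
$$\gamma=\sup_{w\in\mathcal W}\ \sup_{t,z}|\xi(t,z)|,\qquad \Gamma_\rho(n,m)=\sup_{\mathcal S_\rho(n)}\gamma,\qquad \Gamma_\rho(n,\infty)=\sup_{m\ge1}\Gamma_\rho(n,m).$$

We next specialize the analysis LMI of Carvalho et al. (2026, Section 4) to (1), omitting the decoupled controller state. It asks for diagonal $P_1,P_2>0$ and scalars $P_4,\alpha,\beta>0$, with $2\alpha+\beta\le\mathrm e^{-1}\min_i\lambda_i$. After a Schur complement, the condition is that
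$$\begin{aligned}&|Ky+bv|^2_{P_1\Lambda}-\mathrm e^{-1}|y|^2_{P_1\Lambda}+|K\Lambda y'+mb(v-w)|^2_{P_2\Lambda^{-1}}-\mathrm e^{-1}|y'|^2_{P_2\Lambda}\\&\qquad+(2\alpha+\beta)P_4v^2+2mP_4v(w-v)-\beta w^2\end{aligned}\tag{2}$$
be negative definite in $(y,y',v,w)$. Their sup-norm bound is $\sqrt{2/\epsilon_1}$, where $\epsilon_1\le p_2/\mathrm e$ and $p_2$ is the least eigenvalue of $P_2$.

**Proposition 1.** *If $\rho<\mathrm e^{-1/2}$, every system in $\mathcal S_\rho(n)$ satisfies this LMI for every $m\ge1$, and every solution gives $\sqrt{2/\epsilon_1}>m$. Conversely, feasibility implies $\|DKD^{-1}\|<\mathrm e^{-1/2}$ for $D=(P_1\Lambda)^{1/2}$.*

*Proof:* Put $\theta=(1-\mathrm e\rho^2)/2$ and
$$\alpha=\tfrac1{24},\quad\beta=\tfrac14,\quad P_1=\tfrac\theta8\Lambda^{-1},\quad P_2=\tfrac{\theta}{8m^2}\Lambda,\quad P_4=\tfrac1{4m}.\tag{3}$$
For any vectors $y,d$ we have $|Ky+d|^2\le\rho^2|y|^2/(1-\theta)+|d|^2/\theta$, and $\rho^2/(1-\theta)<\mathrm e^{-1}$. Hence (2) is at most a negative definite form in $(y,y')$ plus
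$$\big(\tfrac18+\tfrac1{12m}-\tfrac14\big)v^2+\big(\tfrac18-\tfrac14\big)(v-w)^2,$$
which is negative definite in $(v,w)$.

For an arbitrary solution, keep only $w$ in (2). This gives $m^2p_2/2<\beta<2/\mathrm e$, so $\sqrt{2/\epsilon_1}>\mathrm em/\sqrt2>m$. Keeping only $y$ gives the last assertion. ∎

Thus, for speeds in $[1,2]$ and $b\ne0$, the classes $\mathcal S_\rho(n)$ with $\rho<\mathrm e^{-1/2}$ are exactly the certified systems (1), up to a diagonal change of units. The certificate (3) is common to all $K$ and $b$ in the class. We address two problems.

- **P1.** Determine $\Gamma_\rho(n,m)$, the least sup-norm bound valid on the whole class.
- **P2.** Determine the cost of making this bound independent of $m$, or of $n$.

## 3. Sup-Norm Gain Characterization

Let $\tau_i=1/\lambda_i$ and $x(t)=\xi(t,0)$, and extend all signals by zero to $t<0$. Then $\xi_i(t,z)=x_i(t-z\tau_i)$. Iterating the boundary condition gives the locally finite sum
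$$x(t)=\sum_{\nu\in\mathbb N^n}g_\nu\,v(t-\nu\cdot\tau),\qquad\text{where}\quad (KZ)^kb=\sum_{|\nu|=k}g_\nu\zeta^\nu.\tag{4}$$

**Proposition 2.** *Every system in $\mathcal S_\rho(n)$ satisfies*
$$\gamma\le\sum_{k\ge0}\rho^k\min\Big\{N_k,\ 1+\tfrac m2(k+1)\Big\}^{1/2}.\tag{5}$$
*Moreover, $\|\xi(t,\cdot)\|_{L_2}\le\sqrt2\,(1-\rho)^{-3/2}$ for all $t\ge0$ and $w\in\mathcal W$.*

*Proof:* Let $x^{(k)}$ and $\xi^{(k)}$ collect the terms with $|\nu|=k$. Note that $|v|\le1$, and that $|(KZ)^kb|\le\rho^k$ on $\mathbb T^n$.

*(i) Counting.* Parseval's identity gives $\sum_{|\nu|=k}|g_\nu|^2\le\rho^{2k}$. Cauchy–Schwarz in each component then gives $|\xi^{(k)}(t,z)|^2\le N_k\rho^{2k}$.

*(ii) Bandwidth.* Fix $z$ and a unit vector $c$. Then $c^\top\xi^{(k)}(\cdot,z)=\mu*v$ for a measure $\mu$ on $[0,k+1]$ whose Fourier transform is bounded by $\rho^k$. The impulse response from $w$ is $\phi=\mu*(m\mathrm e^{-mt}1_{t\ge0})$, so $\|\phi\|_{L^2}\le\rho^k\sqrt{m/2}$.

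On $(k+1,\infty)$, $\phi$ is a multiple of $\mathrm e^{-mt}$, and its $L^1$ norm there is $\sqrt{2/m}$ times its $L^2$ norm. Therefore
$$\|\phi\|_{L^1}\le\big(k+1+\tfrac2m\big)^{1/2}\|\phi\|_{L^2}\le\rho^k\big(1+\tfrac m2(k+1)\big)^{1/2}.$$
Together with (i), this proves (5).

*(iii) Energy.* On $[t-1,t]$, $x^{(k)}$ depends only on the values of $v$ on $[t-k-1,t]$. By Plancherel's theorem,
$$\|\xi^{(k)}(t,\cdot)\|_{L_2}^2\le2\int_{t-1}^t|x^{(k)}|^2\le2\rho^{2k}(k+1).$$
Jensen's inequality gives $\sum_k\rho^k\sqrt{k+1}\le(1-\rho)^{-3/2}$. ∎

Lower bounds come from arrival times that the filter can resolve.

**Lemma 3.** *Suppose that a component of (4) is $x_i(t)=\sum_{s\in\mathcal T}a_sv(t-s)$, where $\mathcal T$ is the set of distinct arrival times. Let $\mathcal T_0\subset\mathcal T$ be finite, with each of its points at distance at least $2/m$ from all other points of $\mathcal T$. Then*
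$$\gamma\ge\tfrac12\sum_{s\in\mathcal T_0}|a_s|.$$
*Without any separation assumption, $\sup_m\gamma\ge\sum_{s\in\mathcal T}|a_s|$.*

*Proof:* Take $t_0>1+\max\mathcal T_0$ and
$$v(t)=\tfrac12\sum_{s\in\mathcal T_0}\operatorname{sgn}(a_s)\max\{0,\,1-m|t-t_0+s|\}.$$
The summands do not overlap, so $|v|\le1/2$ and $|\dot v|\le m/2$. Hence $w=v+\dot v/m$ belongs to $\mathcal W$, and $x_i(t_0)=\frac12\sum_{\mathcal T_0}|a_s|$.

For the second claim, take any finite $\mathcal T_0$ and use fixed, sufficiently narrow triangles of height $1-\varepsilon$. Then $w\in\mathcal W$ for all large $m$. ∎

## 4. Reflection Matrices with Widely Spread Responses

Step (i) above is nearly sharp only if the energy after $k$ reflections is spread over a large share of the $N_k$ arrival times. We show that a random orthogonal matrix achieves this up to polynomial factors. The coefficients of $\operatorname{tr}(UZ)^k$ are hard to estimate directly, so we compare them with test functions whose fourth moments can be bounded.

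Throughout this section $n\ge9$ and $k\ge1$, multi-indices have $|\nu|=k$, and $\mathbb E$ is the Haar average over $U\in\mathrm O(n)$.

Let $\mathcal P$ be the space of complex homogeneous polynomials of degree $k$ in $n$ variables, with orthonormal basis $f_\nu(x)=x^\nu/\sqrt{\nu!}$. Matrices act on $\mathcal P$ by $\pi(A)f(x)=f(A^\top x)$. In this basis $\pi(U)$ is real orthogonal, and $\pi(Z)f_\nu=\zeta^\nu f_\nu$.

The harmonic polynomials form an irreducible $\mathrm O(n)$-subspace $\mathcal H\subset\mathcal P$ of dimension $d=N_k-N_{k-2}$, where $N_{-1}=0$. In particular,
$$\frac d{N_k}\ge1-\frac{N_{k-1}}{N_k}=\frac{n-1}{n+k-1}.\tag{6}$$
Let $h_\nu$ be the orthogonal projection of $f_\nu$ on $\mathcal H$, so that $\sum_\nu\|h_\nu\|^2=d$. Define real functions $c_\nu$ and $t_\nu$ by
$$\operatorname{tr}(UZ)^k=\sum_\nu c_\nu(U)\zeta^\nu,\qquad t_\nu(U)=\langle\pi(U)h_\nu,h_\nu\rangle.$$

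We use Schur's orthogonality relations. Matrix coefficients of inequivalent irreducible representations are orthogonal. In an irreducible unitary representation $\pi'$ of dimension $d'$, one has $\mathbb E|\langle\pi'(U)f,f\rangle|^2=\|f\|^4/d'$.

**Lemma 4.** $\mathbb E[c_\nu t_\nu]=\|h_\nu\|^4/d$.

*Proof:* We have $\operatorname{tr}A^k=\operatorname{tr}(CA^{\otimes k})$, where $C$ cyclically permutes the factors of $(\mathbb C^n)^{\otimes k}$. The symmetric tensors and their orthogonal complement $\mathcal Q$ are invariant under $C$ and $A^{\otimes k}$. On the symmetric tensors, $C=I$ and $A^{\otimes k}$ is equivalent to $\pi(A)$. Consequently, for each $Z$,
$$\operatorname{tr}(UZ)^k-\sum_\nu t_\nu(U)\zeta^\nu$$
is a linear combination of matrix coefficients of the $\mathrm O(n)$-representations $\mathcal Q$ and $\mathcal P\ominus\mathcal H$. The same then holds for each coefficient $c_\nu-t_\nu$.

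Neither representation contains a copy of $\mathcal H$. To see this, restrict to rotations by an angle $\vartheta$ in the first two coordinates. The character $\mathrm e^{ik\vartheta}$ occurs exactly once in $(\mathbb C^n)^{\otimes k}$. It already occurs in $\mathcal H$, on one of the polynomials $(x_1\pm ix_2)^k$.

Hence $\mathbb E[c_\nu t_\nu]=\mathbb E[t_\nu^2]=\|h_\nu\|^4/d$. ∎

The fourth-moment estimate rests on a determinant inequality. Its constant must be exactly one, because it will be raised to the power $n$.

**Lemma 5.** *Let $T\in\mathbb C^{4\times4}$ with $\|T\|<1$, and let $\Delta_\omega=\operatorname{diag}\{\omega,\omega,\bar\omega,\bar\omega\}$. Then*
$$\int_{\mathbb T}|\det(I-T\Delta_\omega)|^{-1/2}\,d\omega\le\det(I-TT^*)^{-1/4}.$$

*Proof:* Put $E_1=\operatorname{diag}\{1,1,0,0\}$, $E_2=I-E_1$ and
$$J_0=E_1-E_2,\qquad A=E_1-TE_2,\qquad B=TE_1-E_2.$$
Direct multiplication gives, for $\omega\in\mathbb T$,
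$$(I-T\Delta_\omega)(E_1+\omega E_2)=A-\omega B,\qquad AJ_0A^*-BJ_0B^*=I-TT^*.$$
The matrix $A$ is invertible whenever the lower right $2\times2$ block of $T$ is. By continuity we may assume this.

The first identity shows that $A^{-1}B$ has no eigenvalue on $\mathbb T$. Choose $S$ with $|\det S|=1$ such that
$$F:=SA^{-1}BS^{-1}=\operatorname{diag}\{F_1,F_2\},$$
where the spectrum of $F_1$ lies inside the unit circle and that of $F_2$ lies outside. Put $J=SJ_0S^*$, partitioned like $F$. The second identity gives
$$W:=J-FJF^*=(SA^{-1})(I-TT^*)(SA^{-1})^*>0.$$

Let $R_\omega=(I-\omega F)^{-1}$ and $M_\omega=R_\omega WR_\omega^*>0$. Then
$$\det M_\omega=\det(I-TT^*)\,|\det(I-T\Delta_\omega)|^{-2}.\tag{7}$$
The diagonal blocks of $R_\omega$ are $\sum_{j\ge0}\omega^jF_1^j$ and $-\sum_{j\ge1}\omega^{-j}F_2^{-j}$. They have no frequency in common, so the off-diagonal blocks of $M_\omega$ integrate to zero. The integrals of the diagonal blocks telescope, because $W_{ii}=J_{ii}-F_iJ_{ii}F_i^*$. We obtain
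$$\bar M:=\int_{\mathbb T}M_\omega\,d\omega=\operatorname{diag}\{J_{11},-J_{22}\}.$$
In particular, $J_{11}>0$ and $-J_{22}>0$. By the Schur complement formula,
$$1=|\det J|=\det J_{11}\,\det(-J_{22}+J_{12}^*J_{11}^{-1}J_{12})\ge\det\bar M.$$

By Minkowski's determinant inequality, $\det^{1/4}$ is concave on positive definite $4\times4$ matrices. Hence $\int(\det M_\omega)^{1/4}d\omega\le(\det\bar M)^{1/4}\le1$, and (7) gives the claim. ∎

**Lemma 6.** $\displaystyle\sum_\nu(\mathbb E\,t_\nu^4)^{1/2}\le\mathrm e\,(k+1)^8$.

For the unitary group, related moments are computed by decomposition into irreducibles in work on boson sampling (Mhiri et al., 2026; Kolarovszki et al., 2026). Replacing a complex matrix by a real one doubles the number of equations, so we need the orthogonal group itself. The integral formula (8) below is the device behind the color-flavor transformation (Zirnbauer, 1996) and the Gaussian de Finetti theorem (Leverrier, 2018).

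*Proof:* Let $\mathcal F$ be the Hilbert space of entire functions of $X=[x^1,\dots,x^4]\in\mathbb C^{n\times4}$ with orthonormal basis $X^\kappa/\sqrt{\kappa!}$. The group $\mathrm O(n)$ acts unitarily on $\mathcal F$ by $f\mapsto f(U^\top X)$. Let $\Pi$ be the orthogonal projection on the invariant functions. It preserves the degree in each column of $X$.

Let $\mathcal D$ be the set of complex symmetric $4\times4$ matrices of norm less than one. For $\Omega\in\mathcal D$, put $\psi_\Omega(X)=\exp(\frac12\operatorname{tr}X\Omega X^\top)$. We use three classical facts.

- **F1** (Gaussian integral; Folland, 1989). For every $n\ge1$, $\psi_\Omega\in\mathcal F$ and $\langle\psi_\Omega,\psi_{\Omega'}\rangle=\det(I-\Omega\overline{\Omega'})^{-n/2}$.
- **F2** (Weyl, 1939). The invariant polynomials are generated by the ten products $(x^a)^\top x^{a'}$, $1\le a\le a'\le4$.
- **F3** (Hua, 1963; Faraut and Korányi, 1990). For $s>4$, let $\sigma$ be the probability measure on $\mathcal D$ with density proportional to $\det(I-\Omega\bar\Omega)^{s-5}$. Then $\det(I-\Omega\overline{\Omega'})^{-s}$ is the reproducing kernel of the holomorphic functions in $L^2(\sigma)$.

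We take $s=n/2$, which is the reason for assuming $n\ge9$.

*(i) An integral formula.* We claim that
$$\|\Pi f\|^2=\int_{\mathcal D}|\langle\psi_\Omega,f\rangle|^2\,d\sigma(\Omega)\qquad(f\in\mathcal F).\tag{8}$$
By F1 and F3, this holds for finite linear combinations of the $\psi_\Omega$, and hence on their closed span. Differentiating at $\Omega=0$ and using F2 shows that this span is the whole invariant subspace. Since $\langle\psi_\Omega,f\rangle=\langle\psi_\Omega,\Pi f\rangle$, (8) follows.

Fix $0<r<1$. If $f$ is homogeneous of degree $2j$, then $\langle\psi_{r\Omega},f\rangle=r^j\langle\psi_\Omega,f\rangle$. By F2, the invariants of that degree have dimension at most $\binom{j+9}{9}$. Summing (8) over an orthonormal basis of homogeneous invariants gives
$$\int_{\mathcal D}\|\psi_{r\Omega}\|^2\,d\sigma\le\sum_{j\ge0}\binom{j+9}{9}r^{2j}=(1-r^2)^{-10}.\tag{9}$$

*(ii) The invariant part of a diagonal tensor.* For $j\ge0$, put
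$$G_j=\sum_{\kappa\in\mathbb N^n,\ |\kappa|=j}\frac{(x^1)^\kappa(x^2)^\kappa(x^3)^\kappa(x^4)^\kappa}{(\kappa!)^2},\qquad G=\sum_{j\ge0}r^{2j}G_j\in\mathcal F.$$
The function $G$ is the product, over the rows $y$ of $X$, of
$$\sum_{j\ge0}\frac{r^{2j}(y_1y_2y_3y_4)^j}{(j!)^2}=\int_{\mathbb T}\exp(r\bar\omega y_1y_2+r\omega y_3y_4)\,d\omega.$$
The function $\psi_\Omega$ and the inner product also factor over rows. Let $\Sigma$ be the matrix of the permutation $(12)(34)$. Applying F1 to each row gives
$$\langle\psi_\Omega,G\rangle=\Big(\int_{\mathbb T}\det(I-r\Omega\Sigma\Delta_\omega)^{-1/2}\,d\omega\Big)^n.$$
By Lemma 5 with $T=r\Omega\Sigma$,
$$|\langle\psi_\Omega,G\rangle|^2\le\det(I-r^2\Omega\bar\Omega)^{-n/2}=\|\psi_{r\Omega}\|^2.$$
Now (8) and (9) yield $r^{4k}\|\Pi G_k\|^2\le\|\Pi G\|^2\le(1-r^2)^{-10}$. The choice $r^2=k/(k+1)$ gives
$$\|\Pi G_k\|\le\mathrm e\,(k+1)^5.\tag{10}$$

*(iii) Fourth moments.* Decompose $\mathcal P\otimes\mathcal P$ into $\ell$ orthogonal irreducible subspaces, in such a way that $\mathcal H\otimes\mathcal H$ is the sum of some of them. Let $Q_l$ be the corresponding projections and $d_l$ their ranks.

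The function $t_\nu^2$ is the sum, over the subspaces inside $\mathcal H\otimes\mathcal H$, of the diagonal matrix coefficients of the vectors $Q_l(f_\nu\otimes f_\nu)$. The triangle inequality and Schur's relations give
$$(\mathbb E\,t_\nu^4)^{1/2}\le\sum_{l=1}^\ell d_l^{-1/2}\,\|Q_l(f_\nu\otimes f_\nu)\|^2.\tag{11}$$

Using the monomial basis, identify operators on $\mathcal P\otimes\mathcal P$ with elements of $\mathcal P^{\otimes4}\subset\mathcal F$. This is an isometry for the Hilbert–Schmidt norm. Since $\pi(U)$ is real orthogonal, operators that commute with the group become invariants. The projection on the span of the vectors $f_\nu\otimes f_\nu$ becomes $G_k$.

The $Q_l/\sqrt{d_l}$ are therefore orthonormal invariants of degree $k$ in each column. A monomial of these degrees in the generators of F2 is determined by its six exponents with $a<a'$, each of which is at most $k$. Hence $\ell\le(k+1)^6$.

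Sum (11) over $\nu$, and apply the Cauchy–Schwarz and Bessel inequalities and (10):
$$\sum_\nu(\mathbb E\,t_\nu^4)^{1/2}\le\sum_{l=1}^\ell\big\langle G_k,Q_l/\sqrt{d_l}\big\rangle\le\sqrt\ell\,\|\Pi G_k\|\le\mathrm e\,(k+1)^8.\qquad∎$$

**Theorem 7.** *For all $n\ge9$ and $k\ge1$, there exist $U\in\mathrm O(n)$ and an index $i$ such that*
$$\big\|[(UZ)^k]_{ii}\big\|_1\ \ge\ \Big(\frac{n-1}{n+k-1}\Big)^2\frac{\sqrt{N_k}}{\mathrm e\,n^2(k+1)^8}.$$

*Proof:* By Lemma 4 and Hölder's inequality,
$$\|h_\nu\|^4/d\le(\mathbb E|c_\nu|)^{1/2}(\mathbb E\,c_\nu^2)^{1/4}(\mathbb E\,t_\nu^4)^{1/4}.$$
Raise this to the power $4/5$ and sum over $\nu$. On the left, use the convexity of $s\mapsto s^{8/5}$ and $\sum_\nu\|h_\nu\|^2=d$. On the right, use Hölder's inequality again. The result is
$$d^{4/5}N_k^{-3/5}\le\Big(\sum_\nu\mathbb E|c_\nu|\Big)^{2/5}\Big(\sum_\nu\mathbb E\,c_\nu^2\Big)^{1/5}\Big(\sum_\nu(\mathbb E\,t_\nu^4)^{1/2}\Big)^{2/5}.$$
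Since $|\operatorname{tr}(UZ)^k|\le n$ on $\mathbb T^n$, Parseval's identity gives $\sum_\nu c_\nu^2\le n^2$. With Lemma 6,
$$\mathbb E\,\|\operatorname{tr}(UZ)^k\|_1\ge\Big(\frac d{N_k}\Big)^2\frac{\sqrt{N_k}}{\mathrm e\,n(k+1)^8}.$$
Some $U$ attains at least this mean. By the triangle inequality, one of the $n$ diagonal entries of $(UZ)^k$ carries at least a fraction $1/n$ of it. Inequality (6) completes the proof. ∎

## 5. The Worst-Case Gain

Define
$$\Phi_\rho(n,m)=\max_{k\ge0}\ \rho^k\min\{m,N_k\}^{1/2}.$$

**Theorem 8.** *Fix $0<\rho<1$.*

*(a) There are constants $c,C>0$, depending only on $\rho$, such that for all $n\ge9$ and $1\le m\le\infty$,*
$$c\,n^{-11}\,\Phi_\rho(n,m)\ \le\ \Gamma_\rho(n,m)\ \le\ C\,n^{3/2}\,\Phi_\rho(n,m).$$

*(b) For all $n\ge m\ge1$,*
$$\frac{\rho^2}{12}\sqrt m\ \le\ \Gamma_\rho(n,m)\ \le\ \frac1{1-\rho}\Big(1+\frac m{2(1-\rho)}\Big)^{1/2}.$$
*The upper bound holds for every $n$.*

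*Proof:* It suffices to treat finite $m$. We write $\Gamma$ and $\Phi$ without arguments. The term $k=0$ shows that $\Phi\ge1$, and the system with $K=0$ shows that $\Gamma\ge1$.

Put $L=\ln(1-\rho)/\ln\rho$. From $N_k\rho^k\le(1-\rho)^{-n}$ we obtain
$$\rho^k\sqrt{N_k}\le\rho^{(k-Ln)/2}.\tag{12}$$
The maximum defining $\Phi$ is therefore attained at some $k_*\le Ln$.

*(i) Upper bounds.* The $k$-th term of (5) is at most $\sqrt{k+2}\,\Phi$. By (12), the terms with $k>Ln$ sum to at most $1/(1-\sqrt\rho)$. This proves the upper bound in (a). The upper bound in (b) follows from (5) by Jensen's inequality with weights $(1-\rho)\rho^k$.

*(ii) Choice of speeds.* Let $j\ge1$ satisfy
$$16(j+1)N_j\le m.\tag{13}$$
Take $U$ and $i$ from Theorem 7 for the degree $j$. Let $K=\rho U$, and let $b$ be the $i$-th coordinate vector. Choose
$$\tau_l=1-\frac{u_l}{2j+2},\qquad l=1,\dots,n,$$
with $u_1,\dots,u_n$ independent and uniform on $[0,1]$. All speeds then lie in $[1,4/3]$.

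The arrival times $\nu\cdot\tau$ of degree $j$ lie in $[j-\frac12,j]$. Those of lower degree are at most $j-1$, and those of higher degree are at least $j+\frac12$. These gaps exceed $2/m$.

For distinct $\nu,\nu'$ of degree $j$, the variable $(\nu-\nu')\cdot\tau$ has density at most $2j+2$. By (13),
$$\mathbb P\big(|(\nu-\nu')\cdot\tau|<2/m\big)\le\frac{8(j+1)}m\le\frac1{2N_j}.$$
So each arrival time of degree $j$ is, with probability at least $1/2$, at distance at least $2/m$ from the arrival times of all other multi-indices. For some $\tau$, these isolated times carry at least half of $\sum_{|\nu|=j}|(g_\nu)_i|$. Lemma 3 gives
$$\Gamma\ge\tfrac14\rho^j\big\|[(UZ)^j]_{ii}\big\|_1.$$
If also $j\le Ln$, Theorem 7 yields
$$\Gamma\ge c_1n^{-10}\rho^j\sqrt{N_j},\tag{14}$$
where $c_1\in(0,1]$ depends only on $\rho$. Inequality (14) also holds for $j=0$.

*(iii) Choice of degree.* Let $j\le k_*$ be the largest integer that is zero or satisfies (13). If $j=k_*$, then $\rho^j\sqrt{N_j}\ge\Phi$. Otherwise
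$$m<16(j+2)N_{j+1}\le32(n+j)N_j,$$
and therefore
$$\rho^j\sqrt{N_j}\ge\frac{\rho^{k_*}\sqrt m}{\sqrt{32(L+1)n}}\ge\frac{\Phi}{\sqrt{32(L+1)n}}.$$
In both cases, (14) proves the lower bound in (a).

*(iv) Lower bound in (b).* For $m<4$, use $\Gamma\ge1$. Otherwise let $q$ be the largest power of two with $4q\le m$. Then $q>m/8$ and $2q+1\le n$.

The Rudin–Shapiro signs $s_0,\dots,s_{2q-1}\in\{\pm1\}$ satisfy $|\sum_ls_l\omega^l|\le2\sqrt q$ on $\mathbb T$ (Rudin, 1959). Hence the Hankel matrix $R=[s_{i+j}]_{0\le i,j<q}$ has norm at most $2\sqrt q$. Let $\mathbf 1\in\mathbb R^q$ be the vector of ones. With blocks of sizes $q,q,1$, take
$$K=\frac\rho{\sqrt q}\begin{bmatrix}0&0&0\\R/2&0&0\\0&\mathbf 1^\top&0\end{bmatrix},\qquad b=\frac1{\sqrt q}\begin{bmatrix}\mathbf 1\\0\\0\end{bmatrix},$$
padded with zeros to dimension $n$. Then $\|K\|\le\rho$ and $|b|=1$.

In each of the first two blocks, use the travel times $\frac12+\frac i{2q}$, $0\le i<q$. Set all other speeds to one. Then
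$$x_{2q+1}(t)=\frac{\rho^2}{2q^{3/2}}\sum_{i,j}s_{i+j}\,v\Big(t-1-\frac{i+j}{2q}\Big).$$
Terms that arrive together have the same sign. Distinct arrival times differ by at least $1/(2q)\ge2/m$. Lemma 3 gives $\gamma\ge\rho^2\sqrt q/4\ge\rho^2\sqrt m/12$. ∎

The polynomial factors in (a) do not affect exponential rates, which are thus determined exactly. Put
$$\varphi(x)=(1+x)\ln(1+x)-x\ln x,\qquad s_*=\varphi\Big(\frac{\rho^2}{1-\rho^2}\Big).$$

**Corollary 9.** *For fixed $0<\rho<1$ and $0\le s\le\infty$,*
$$\lim_{n\to\infty}\frac1n\ln\Gamma_\rho(n,\mathrm e^{sn})=\begin{cases}\dfrac s2-\varphi^{-1}(s)\ln\dfrac1\rho,&s\le s_*,\\[2mm]-\dfrac12\ln(1-\rho^2),&s\ge s_*.\end{cases}$$
*In particular, $\Gamma_\rho(n,\infty)^{1/n}\to(1-\rho^2)^{-1/2}$.*

*Proof:* Stirling's formula gives $\ln N_k=n\varphi(k/n)+O(\ln n)$, uniformly for bounded $k/n$. By Theorem 8(a) and (12), the limit equals
$$\max_{x\ge0}\Big[x\ln\rho+\tfrac12\min\{s,\varphi(x)\}\Big].$$
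The function $\varphi$ is increasing. The function $x\ln\rho+\varphi(x)/2$ is strictly concave, with maximum $-\frac12\ln(1-\rho^2)$ at $x_*=\rho^2/(1-\rho^2)$. The displayed maximum is therefore attained at $\min\{x_*,\varphi^{-1}(s)\}$. ∎

**Remark 1.** With a dynamic controller or several disturbances, the boundary condition becomes $\xi(t,0)=K\xi(t,1)+d(t)$ for a vector signal $d$. Suppose that $\|K\|\le\rho$ and the initial state is zero. Applying step (i) of Proposition 2 to each row of $(KZ)^k$ gives
$$|\xi(t,z)|\le\sqrt n\,\sum_{k\ge0}\rho^k\sqrt{N_k}\ \sup_t|d(t)|.$$
The worst-case gain from $d$ thus has the same exponential base.

## 6. Illustrative Examples

### 6.1 The limit of LMI feasibility

As $\rho\uparrow\mathrm e^{-1/2}$, the base in Corollary 9 tends to $(1-\mathrm e^{-1})^{-1/2}\approx1.2578$. The two earlier constructions of Section 1 give at most about $1.070$ and $1.239$.

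The threshold tends to $s_*\approx1.04$. A filter therefore lowers the worst-case exponential rate only if its bandwidth is below about $\mathrm e^{1.04n}$.

For $\rho=3/5$, the bound of Carvalho et al. exceeds $m$. Theorem 8(b) replaces it by $2.5\sqrt{1+1.25m}$. It also shows that no dimension-independent bound can be smaller than $0.03\sqrt m$.

### 6.2 An explicit system of moderate size

The polynomial loss in Theorem 8(a) is large, but the exponential effect already appears for moderate $n$. The following system is a product of Möbius functions, that is, a cascade of the all-pass sections used in artificial reverberation (Schroeder, 1962).

Let $\rho=3/5$ and $y_0=v$. For $1\le i<n$, impose
$$\begin{bmatrix}\xi_i(t,0)\\y_i(t)\end{bmatrix}=\frac15\begin{bmatrix}4&-3\\3&4\end{bmatrix}\begin{bmatrix}y_{i-1}(t)\\\rho\,\xi_i(t,1)\end{bmatrix},\qquad\xi_n(t,0)=y_{n-1}(t).$$
The map $(v,\rho\xi_1(t,1),\dots,\rho\xi_{n-1}(t,1))\mapsto\xi(t,0)$ is orthogonal. For all speeds in $[1,2]$, the system therefore belongs to $\mathcal S_{3/5}(n)$ and is certified by (3). By Proposition 2, $\|\xi(t,\cdot)\|_{L_2}<5.6$.

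The transfer function from $y_{i-1}$ to $y_i$ is
$$\frac35+\frac{48}{125}\,\frac{\zeta_i}{1+9\zeta_i/25},$$
and the absolute values of its coefficients sum to $6/5$. If the travel times are rationally independent, Lemma 3 gives $\sup_m\gamma\ge(6/5)^{n-1}$. If they are all equal, (4) gives $\gamma\le\sum_k\rho^k=2.5$ for every $m$.

For $n=41$ and a sufficiently wide filter, an arbitrarily small change of the speeds thus raises the gain from at most $2.5$ to more than $1469$.

## 7. Concluding Remarks

For static boundary conditions, speeds in $[1,2]$ and a scalar filtered disturbance, the sup-norm bound of Carvalho et al. (2026) can be improved from order $m$ to order $\sqrt m$. No further improvement holds uniformly in the number of equations. The dependence on the filter can be removed only at an exponential cost, whose base is exactly $(1-\rho^2)^{-1/2}$. Theorem 8 describes the whole transition for $n\ge9$, up to factors polynomial in $n$.

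These are worst-case statements about certified closed loops. They do not exclude smaller gains for a particular plant or controller. The exact power of $n$, and an explicit family attaining the optimal base for every $\rho$, remain open.
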